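\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}

\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\Hop}{\mathcal{H}}
\newcommand{\MI}{\mathit{MI}}
\newcommand{\OPT}{\mathit{OPT}}

\title{Near Optimality of Sequential Design with Mutual Information (MICE): A Proof by Local Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MICE algorithm of Beck and Guillas chooses the runs of a computer experiment one at a time. Their main theorem states that the resulting design attains a fraction $1-1/e$ of the optimal mutual information, up to errors due to discretization, to estimated correlations, and to a smoothing nugget. We give a short, self-contained proof of this guarantee, based on predicting each grid point by the average of its neighbors. The error due to the smoothing nugget disappears. The error due to estimation needs a correction: we obtain the stated bound on fine grids under an explicit condition on the parameters, show that it can fail otherwise, and prove a replacement valid for all parameter values.
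\end{abstract}

\section{Introduction}
An expensive simulator can be run only a few times, so its inputs have to be chosen with care. A common approach is to model the output as a Gaussian process (GP) and to let the model guide this choice \cite{SWMW1989}. Caselton and Zidek \cite{CZ1984} proposed to judge a design by the mutual information between the selected and the unselected locations. Krause et al.\ \cite{KSG2008} showed that, on a suitably fine grid, greedy selection nearly achieves a fraction $1-1/e$ of the optimum. Beck and Guillas \cite{BG2016} adapted the method to computer experiments, under the name MICE, by re-estimating the correlation function at each stage and adding a smoothing nugget. Their Theorem~2 extends the guarantee to this algorithm.

The difficulty is that mutual information can decrease when a point is added. The proofs in \cite{KSG2008,BG2016} control this by pairing the design with a translated copy on a second grid, and bounding the difference between two inverse correlation matrices. The proof in \cite{BG2016} also analyzes the plug-in predictor, assumes an entropy inequality on empirical grounds, and refers to \cite{KSG2008} for the greedy step. We know of no other proof for MICE.

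In this work we use instead that, on a fine grid, the plain average of a point's neighbors predicts everything about it except its own noise. One such estimate shows both that the denominator of the MICE criterion is almost constant, and that mutual information is almost equal to a monotone set function, the information gain. No second grid is needed, no inverse matrix is estimated, and the submodularity of mutual information is not used. For some parameter values the inequality printed in \cite{BG2016} is false on all sufficiently fine grids. We therefore prove it as printed in an explicit range, and with one term corrected in general.

Several ingredients are known. The greedy recursion is that of Nemhauser et al.\ \cite{NWF1978}. For the information gain, its diminishing returns, and its relation to maximum entropy and maximum variance sampling, see \cite{SW1987,KG2005,SKKS2010}. Pourhabib \cite{P2026} treats a misspecified kernel as an error in each greedy step, with the information gain itself as the objective. Beck and Guillas observe, after their Theorem~3, that MICE can behave like maximum variance sampling on dense grids, although their proof of near optimality does not use this.

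Section~\ref{sec:model} sets out the model, the algorithm and the bound of \cite{BG2016}. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are collected in the appendix.

\section{Gaussian process modeling and mutual information}
\label{sec:model}
Let $Y$ be a GP on a compact set $\sX\subset\Rset^p$, with constant mean and covariance $\sigma^2K$. Here $K$ is a correlation function, that is, a positive semidefinite kernel with $K(x,x)=1$. A nugget $\tau^2>0$ amounts to observing $Z(x)$, the sum of $Y(x)$ and independent Gaussian noise of variance $\sigma^2\tau^2$. Logarithms are natural.

For a correlation function $R$ and a finite set $A$, let $R_A$ be the correlation matrix on $A$, and let $R_{A,x}=(R(a,x))_{a\in A}$. For a nugget $t>0$ and $x\notin A$, the predictive variance in units of $\sigma^2$ is
\begin{align}
v_A(x;R,t)&=1+t-R_{A,x}^T(R_A+tI)^{-1}R_{A,x}\nonumber\\
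&=\min\left\{w^T(R_{A\cup x}+tI)w:\ w\in\Rset^{A\cup x},\ w_x=1\right\}.
\label{eq:var}
\end{align}
The second form says that kriging minimizes the mean squared error among linear predictors. It shows that $v_A\ge t$, and that $v_A$ cannot increase when $A$ grows. We abbreviate $v_A(x;K,\tau^2)$ to $v_A(x)$.

\subsection{Mutual information and information gain}
A \emph{discretization} of mesh width at most $\delta$ is a finite set $G\subset\sX$ such that every point of $\sX$ is within distance $\delta$ of $G$. For $A\subseteq G$, the mutual information and the information gain are
\[
\MI(A)=\Hop(Z_A)-\Hop(Z_A\mid Z_{G\setminus A}),\qquad
F(A)=\tfrac12\log\det(I+\tau^{-2}K_A),
\]
where $\Hop$ denotes entropy. The Schur complement formula gives
\begin{equation}
\label{eq:gain}
F(A\cup x)-F(A)=\tfrac12\log\left(v_A(x)/\tau^2\right).
\end{equation}
These increments are nonnegative and do not increase with $A$. Write $A=\{a_1,\dots,a_n\}$ and $A_j=\{a_1,\dots,a_j\}$. Applying the chain rule to $\Hop(Z_A\mid Z_{G\setminus A})$ in the order $a_n,\dots,a_1$ gives
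\begin{equation}
\label{eq:chain}
\MI(A)=F(A)-\sum_{j=1}^n\tfrac12\log\left(v_{G\setminus A_j}(a_j)/\tau^2\right).
\end{equation}
Given a candidate set $C\subseteq G$ with $|C|\ge N$, we write $\OPT$ for the maximum of $\MI(A)$ over the subsets $A\subseteq C$ of size $N$.

\subsection{The MICE algorithm}
Starting from $X_0=\emptyset$, at each stage $k<N$ the algorithm takes an estimated correlation function $\hat K_k$, selects
\begin{equation}
\label{eq:mice}
x_{k+1}\in\argmax_{x\in C\setminus X_k}\ \frac{v_{X_k}(x;\hat K_k,\tau^2)}{v_{G\setminus(X_k\cup x)}(x;\hat K_k,\tau_s^2)},
\end{equation}
and sets $X_{k+1}=X_k\cup x_{k+1}$. Ties are broken arbitrarily, and the estimates may depend on the data in any way. The algorithm in \cite{BG2016} uses $\max\{\tau^2,\tau_s^2\}$ in the denominator, so we may assume $\tau_s\ge\tau$.

In \eqref{eq:mice} the mean is treated as known, as in the proof in \cite{BG2016}. The variance at $x$ includes the nugget, which makes \eqref{eq:mice} exactly the greedy rule for $\MI$ when $\hat K_k=K$ and $\tau_s=\tau$. Section~\ref{sec:variants} treats the other conventions found in \cite{BG2016}.

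\subsection{The bound of Beck and Guillas}
Suppose that $K$ is continuous, stationary and nonnegative, and that $|\hat K_k-K|\le\alpha$ for all $k$. Theorem~2 of \cite{BG2016} asserts that for all $\varepsilon>0$ and $N$ there is a discretization on which
\begin{equation}
\label{eq:bg}
\MI(X_N)\ge\Big(1-\frac1e\Big)\left(\OPT-N\varepsilon-\frac{2\alpha^2}{\sigma^2\tau^2}N^4(1+N^{3/2})^2-N^{7/2}\frac{|\tau_s^2-\tau^2|}{\tau_s^2}\right).
\end{equation}
The wording puts no upper bound on the mesh width. Taken literally, the assertion holds for all parameter values: if $|G|=N$, then $X_N=G$ and $\MI(X_N)=\OPT=0$. The proof and the discussion in \cite{BG2016} make clear that fine discretizations are intended, and we consider only these.

\section{Near optimality results}
\label{sec:results}

\begin{theorem}\label{theo:main}
Let $\sX\subset\Rset^p$ be compact without isolated points, let $K$ be a continuous correlation function, and fix $\tau>0$, $\varepsilon>0$ and $N\ge1$. There is $\delta>0$ with the following property. For every discretization of mesh width at most $\delta$, every candidate set, every $\tau_s\ge\tau$ and $\alpha\ge0$, and all estimates with $|\hat K_k-K|\le\alpha$, each design selected by MICE satisfies
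\begin{equation}
\label{eq:linear}
\MI(X_N)\ge\Big(1-\frac1e\Big)\left(\OPT-N\varepsilon-\frac{\alpha}{\tau^2}N^2\right).
\end{equation}
If moreover
\begin{equation}
\label{eq:range}
2\sigma^2\le N^2\tau^2\log(1+N/\tau^2),
\end{equation}
then the design also satisfies the following bound, which implies \eqref{eq:bg}:
\begin{equation}
\label{eq:quadratic}
\MI(X_N)\ge\Big(1-\frac1e\Big)\left(\OPT-N\varepsilon-\frac{4\alpha^2}{3\sigma^2\tau^2}N^7\right).
\end{equation}
\end{theorem}

Neither stationarity nor nonnegativity is required, the grid may be irregular, and $\delta$ does not depend on the estimates. The absence of isolated points is implicit in the arbitrarily fine interlaced grids of \cite{BG2016}. It serves only to supply each grid point with neighbors. If a discretization may repeat points, each copy having its own noise, then the proof applies to any compact set once each point is repeated often enough.

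Neither bound involves $\tau_s$. By contrast, for the values $\tau_s^2=1$ and $\tau^2\approx10^{-12}$ used in \cite{BG2016}, and any $N\ge4$, the right side of \eqref{eq:bg} is negative, because $\OPT\le\frac N2\log(1+\tau^{-2})$.

For standardized outputs ($\sigma=1$) and $N\ge2$, condition \eqref{eq:range} holds whenever $\tau\ge1/N$. When $\alpha=0$, \eqref{eq:linear} implies \eqref{eq:bg} without any condition. Since $4/(3\log2)<2$, the bound \eqref{eq:quadratic} also yields \eqref{eq:bg} with information measured in bits, after rescaling $\varepsilon$.

\subsection{Other forms of the predictive variance}
\label{sec:variants}
The variance formulas in \cite{BG2016} leave out the nugget at the point being predicted, and their general predictor includes a term for estimating the mean. The same proof accommodates both features.

\begin{theorem}\label{theo:variants}
Let $\sX$, $K$, $\tau$, $\varepsilon$ and $N$ be as in Theorem~\ref{theo:main}.
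\begin{itemize}
\item[(a)] Suppose that each variance $v_A(x;R,t)$ in \eqref{eq:mice} is replaced by $v_A(x;R,t)-t$. Let the estimates belong to a family $K(x,x';\xi)$ that is jointly continuous, with $\xi$ in a compact set, and has invertible correlation matrices at distinct points. Then there are discretizations of arbitrarily small mesh width on which the conclusions of Theorem~\ref{theo:main} hold.
\item[(b)] Suppose that from stage $1$ onwards the variances in \eqref{eq:mice} are those of the best linear unbiased predictor with unknown constant mean. Then Theorem~\ref{theo:main} and part (a) hold with $\frac12\log(N+N/\tau^2)$ subtracted from the right sides of \eqref{eq:linear} and \eqref{eq:quadratic}.
\end{itemize}
\end{theorem}

The assumption in (a) holds for the squared-exponential and Mat\'ern families used in \cite{BG2016}, with a compact search domain.

\subsection{Example: an issue with the estimation term}
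The proof in \cite{BG2016} uses the bound $\|(K_A+\tau^2I)^{-1}\|_2\le(1+\tau^2)^{-1}$, whereas this norm can approach $\tau^{-2}$. The following example shows that the conclusion is affected, so that condition \eqref{eq:range} cannot simply be dropped.

\begin{theorem}\label{theo:example}
Let $\sX=[0,1]$, $N=10$, $\sigma=1$, $\tau^2=\tau_s^2=10^{-12}$, $\alpha=10^{-10}$, $\varepsilon=10^{-2}$, and
\[
K(x,x')=1-\alpha+\alpha\max\{0,1-10|x-x'|\},\qquad \hat K_k(x,x')=\cos\left(\sqrt\alpha\,(x-x')\right).
\]
Then $|\hat K_k-K|\le\alpha$, but every run of MICE violates \eqref{eq:bg} whenever the mesh width of $C\subseteq G$ is small enough. With $\hat K_k\equiv1$ instead, some run violates \eqref{eq:bg} under each of the variance conventions above.
\end{theorem}

Here the estimation error is small compared with $\tau$ but large compared with $\tau^2$. The ratio that matters is $\alpha/\tau^2$, as in \eqref{eq:linear}.

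\section{Conclusion}
\label{sec:conclusion}
On a fine discretization, MICE is an approximately greedy algorithm for the information gain, and the information gain is close to the mutual information. Both facts follow from one local average, and together they give the $1-1/e$ guarantee with no penalty for the smoothing nugget. The mesh required by the proof shrinks with $\tau$, so the result does not explain the good performance reported in \cite{BG2016} for sparse candidate sets. We also leave open whether the extra term in Theorem~\ref{theo:variants}(b) is needed.

\section*{Appendix. Proofs of theorems}

\noindent{\em Proof of Theorem~\ref{theo:main}.}
Put $\eta=\varepsilon/3$ and $m=\lceil1/\eta\rceil$. By uniform continuity, there is $r>0$ such that $1-K(x,y)\le\eta\tau^2/2$ whenever $\|x-y\|\le r$. We need only one property of $G$:
\begin{equation}
\label{eq:neighbors}
\text{each point of $G$ has at least $m+N$ points of $G$ within distance $r$.}
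\end{equation}
To obtain it, cover $\sX$ by finitely many open balls of radius $r/4$ centered in $\sX$, and mark $m+N$ points of $\sX$ in each. If $\delta$ is less than $r/2$ and less than half the distance between any two distinct marked points, then distinct marked points have distinct nearest grid points, and \eqref{eq:neighbors} follows.

\medskip\noindent{\em Step 1: averaging.}
Let $R$ be a correlation function with $|R-K|\le a$, let $t\ge\tau^2$, and let $x\in B\subseteq G$ with $|B|\le N$. Choose $m$ points $y$ of $G\setminus B$ within distance $r$ of $x$. In \eqref{eq:var} take $w=\frac1m\sum_y(\mathbf e_x-\mathbf e_y)$, where $\mathbf e_x$ is a unit coordinate vector. Since the quadratic form of $R$ is convex,
\[
t\le v_{G\setminus B}(x;R,t)\le\frac1m\sum_y2\left(1-R(x,y)\right)+t\Big(1+\frac1m\Big)\le\eta\tau^2+2a+t(1+\eta).
\]
Hence
\begin{equation}
\label{eq:flat}
0\le\tfrac12\log\left(v_{G\setminus B}(x;R,t)/t\right)\le\eta+a/\tau^2 .
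\end{equation}
Taking $R=K$, $a=0$ and $t=\tau^2$, we get from \eqref{eq:chain}
\begin{equation}
\label{eq:sandwich}
F(A)-N\eta\le\MI(A)\le F(A)\qquad(A\subseteq G,\ |A|\le N).
\end{equation}

\medskip\noindent{\em Step 2: the selected point.}
Fix $k<N$ and $x\in C\setminus X_k$, and write $\hat v(x)$ for the numerator in \eqref{eq:mice}. Applying \eqref{eq:flat} to the denominators, with $R=\hat K_k$, $a=\alpha$ and $t=\tau_s^2$, gives
\begin{equation}
\label{eq:choice}
\hat v(x)\le e^{2\eta+2\alpha/\tau^2}\,\hat v(x_{k+1}).
\end{equation}
On $X_k\cup x$, the matrix of $\hat K_k-K$ has zero diagonal, so its absolute row sums are at most $(N-1)\alpha$. The quadratic forms in \eqref{eq:var} that define $\hat v(x)$ and $v_{X_k}(x)$ thus differ by at most $(N-1)\alpha\|w\|^2$, and both are at least $\tau^2\|w\|^2$. Each is therefore at most $e^{(N-1)\alpha/\tau^2}$ times the other, and the same holds for their minima. Using this on both sides of \eqref{eq:choice}, and then \eqref{eq:gain}, we obtain
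\begin{equation}
\label{eq:greedy}
F(X_k\cup x)-F(X_k)\le F(X_{k+1})-F(X_k)+\rho,\qquad\rho=\eta+N\alpha/\tau^2 .
\end{equation}

\medskip\noindent{\em Step 3: the greedy recursion.}
Let $A^*$ attain $\OPT$, and add its points to $X_k$ one at a time. The increments \eqref{eq:gain} are nonnegative and diminishing, so \eqref{eq:sandwich} and \eqref{eq:greedy} give
\[
\OPT\le F(A^*)\le F(X_k\cup A^*)\le F(X_k)+N\left(F(X_{k+1})-F(X_k)+\rho\right).
\]
In terms of $d_k=\OPT-N\rho-F(X_k)$, this reads $d_{k+1}\le(1-1/N)d_k$. Hence $F(X_N)\ge c_N(\OPT-N\rho)$, where $c_N=1-(1-1/N)^N$. Put $c=1-1/e$ and $\theta=1/c-1/c_N\ge0$. By \eqref{eq:sandwich} and $c>1/2$,
\begin{equation}
\label{eq:final}
\frac{\MI(X_N)}{c}\ge\frac{F(X_N)}{c}-2N\eta\ge\OPT-N\varepsilon-\frac{N^2\alpha}{\tau^2}+\theta F(X_N).
\end{equation}
Dropping the last term proves \eqref{eq:linear}.

To prove \eqref{eq:quadratic} we keep that term. From $(1-1/N)^N\le e^{-1-1/(2N)}\le\frac{2N}{e(2N+1)}$ we get
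\[
\theta\ge\frac{c_N-c}{c}\ge\frac1{(e-1)(2N+1)}\ge\frac3{16N}.
\]
Since $\det(I+P)\ge1+\operatorname{tr}P$ for positive semidefinite $P$, condition \eqref{eq:range} gives $F(X_N)\ge\frac12\log(1+N/\tau^2)\ge\sigma^2/(N\tau)^2$. The inequality $u-s\le u^2/(4s)$ for $s>0$ now yields
\[
\frac{N^2\alpha}{\tau^2}-\theta F(X_N)\le\frac{N^2\alpha}{\tau^2}-\frac{3\sigma^2}{16N^3\tau^2}\le\frac{4\alpha^2}{3\sigma^2\tau^2}N^7,
\]
and \eqref{eq:quadratic} follows from \eqref{eq:final}.\hfill$\square$

\bigskip
\noindent{\em Proof of Theorem~\ref{theo:variants}.}
(a) The preceding proof uses the selection rule only through \eqref{eq:choice}. It suffices to find $G$ satisfying \eqref{eq:neighbors} on which any two of the new denominators have ratio at most $e^{2\eta}$. Indeed, the rule then gives $\hat v(x)-\tau^2\le e^{2\eta}(\hat v(x_{k+1})-\tau^2)$, which implies \eqref{eq:choice}.

Given $\delta>0$, take a discretization $S$ of mesh width at most $\delta/2$, and repeat each point $M\ge m+N$ times. By Gaussian conditioning, every denominator is then a diagonal entry of a matrix
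\[
\left(K_S(\xi)^{-1}+\tau_s^{-2}\operatorname{diag}(M_y)_{y\in S}\right)^{-1},\qquad M-N\le M_y\le M,
\]
where $M_y$ counts the remaining copies of $y$. By compactness, $K_S(\xi)^{-1}$ is bounded in $\xi$. So $M/\tau_s^2$ times the displayed matrix tends to $I$ as $M\to\infty$, uniformly in $\xi$ and the $M_y$. Fix $M$ such that all the ratios are below $e^\eta$. The denominators are positive, and jointly continuous in $\xi$ and the locations. We may therefore move the copies to distinct points of $\sX$, each by less than $\min\{r,\delta\}/2$, keeping all ratios below $e^{2\eta}$ for all $\xi$. The resulting set has mesh width at most $\delta$ and satisfies \eqref{eq:neighbors}.

(b) Unbiasedness adds the constraint $\mathbf 1^Tw=0$ to \eqref{eq:var}; call the resulting variance $\tilde v\ge v$. The vector in Step~1 meets this constraint, and the comparison of quadratic forms in Step~2 is unaffected by it. In part (a), the only change is that $P=K_S(\xi)^{-1}$ becomes $P-P\mathbf 1\mathbf 1^TP/(\mathbf 1^TP\mathbf 1)$, which is still bounded. In both cases we obtain $v_{X_k}(x)\le\tilde v_{X_k}(x)\le e^{2\rho}\tilde v_{X_k}(x_{k+1})$ for $k\ge1$.

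Put $q_k=\mathbf 1^T(K_{X_k}+\tau^2I)^{-1}\mathbf 1$ and $b_k=1-\mathbf 1^T(K_{X_k}+\tau^2I)^{-1}K_{X_k,x_{k+1}}$. The ordinary kriging formula and block inversion give, respectively,
\[
\tilde v_{X_k}(x_{k+1})=v_{X_k}(x_{k+1})+b_k^2/q_k,\qquad q_{k+1}=q_k+b_k^2/v_{X_k}(x_{k+1}).
\]
Thus $\tilde v_{X_k}(x_{k+1})/v_{X_k}(x_{k+1})=q_{k+1}/q_k\ge1$, and for $k\ge1$ the recursion in Step~3 becomes $d_{k+1}\le(1-1/N)d_k+\frac12\log(q_{k+1}/q_k)$. At stage $0$ it is unchanged, since all points have the same gain. The extra terms sum to $\frac12\log(q_N/q_1)$, where $q_1=1/(1+\tau^2)$ and $q_N\le N/\tau^2$. The rest of Step~3 applies with $\frac12\log(N+N/\tau^2)$ added to both $F(X_N)$ and $\MI(X_N)$.\hfill$\square$

\bigskip
\noindent{\em Proof of Theorem~\ref{theo:example}.}
All the kernels are continuous stationary correlation functions with values in $[1-\alpha,1]$, so they differ by at most $\alpha$. Consider any sequence of runs along which the mesh width of $C$ tends to zero. By \eqref{eq:sandwich}, $F-\MI\to0$ uniformly over sets of size $10$.

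On the points $j/10$, $1\le j\le10$, the matrix of $K$ is $(1-\alpha)\mathbf 1\mathbf 1^T+\alpha I$. Therefore
\[
\liminf\OPT\ge\tfrac12\log\left(1+(10-9\alpha)10^{12}\right)+\tfrac92\log101>35.7 .
\]
The error terms in \eqref{eq:bg} total less than $0.32$, so its right side eventually exceeds $22.3$.

Pass to any subsequence along which $x_j\to z_j$ for $1\le j\le10$. Step~1, with $\hat K_k$ in the role of $K$, shows that the denominators in \eqref{eq:mice} tend to $\tau^2$ uniformly. Hence $z_{k+1}$ maximizes the limiting numerator over $[0,1]$. Let $\phi(x)=(\cos\sqrt\alpha x,\ \sin\sqrt\alpha x)^T$ and $P=I+\tau^{-2}\sum_{j\le k}\phi(z_j)\phi(z_j)^T$. As $\hat K_k(x,x')=\phi(x)^T\phi(x')$, that numerator is
\[
\tau^2+\phi(x)^TP^{-1}\phi(x)=\tau^2+\frac{1+\tau^{-2}\sum_{j\le k}\sin^2\left(\sqrt\alpha\,(x-z_j)\right)}{\det P},
\]
by the formula for a $2\times2$ inverse. For $k\ge1$ this is strictly convex on $[0,1]$, so $z_2,\dots,z_{10}\in\{0,1\}$.

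The matrix $(K(z_i,z_j))$ thus has rank at most $3$. Its largest eigenvalue is at most $10$. The others are at most $10\alpha$, because it differs from the rank-one matrix $(1-\alpha)\mathbf 1\mathbf 1^T$ by a matrix of norm at most $10\alpha$. Consequently
\[
\limsup\MI(X_{10})\le\tfrac12\log(1+10^{13})+\log(1+10^3)<21.9,
\]
and \eqref{eq:bg} fails.

If $\hat K_k\equiv1$, then all candidates tie at every stage, under each convention. The algorithm may select the ten candidates nearest to $0$, and the same upper bound applies.\hfill$\square$

\end{document}
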